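# Sharp Thresholds for Isolating a Manifold from Uniform Noise with Weighted k-Nearest Neighbor Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vanishing fraction of an $n$-sample is drawn from a continuous positive density on a closed $\mathcal C^1$ submanifold $M$ of dimension $s$, and the rest is uniform on $[0,1]^d$. We determine how many points must lie on $M$ for an upper level set of a weighted $k$-nearest neighbor density estimate to contain $M$ and shrink to it. The lower bounds hold for every deterministic function of the $k=\mathrm o(n)$ nearest neighbor distances, and suitable weights match them. The threshold is an explicit multiple of $n^{s/d}(\log n)^{1-s/d}$ if $d>2s$, and of $\sqrt n$ if $d=2s$. If $d<2s$, a diverging multiple of $\sqrt n$ is needed and suffices. For a uniformly sampled closed plane curve, the threshold is $(1+\sqrt2)\sqrt{\pi n}$ points per unit length. When $d=2s$, power-law weights reach the threshold, while the classical estimate and the distance to a measure miss it by an unbounded factor.

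*Index Terms* — Geometric inference, level sets, weighted nearest neighbor estimate, background noise, lower bounds, multiplicative chaos.

*Mathematics Subject Classification*: 62G07, 62G20, 60D05.

## 1 Introduction and motivations

A low-dimensional object surrounded by outliers can often be found by keeping the locations whose nearest neighbors are unusually close. Byers and Raftery [7] do this with the distance to the $k$-th neighbor. The distance to a measure of Chazal, Cohen-Steiner, and Mérigot [8] averages the first $k$ squared distances. Biau, Chazal, Cohen-Steiner, Devroye, and Rodríguez [5] place both in a family of weighted density estimates, which they motivate by pictures of curves and surfaces extracted from uniform noise. Their theorems concern pointwise density estimation, where the choice of the weights changes the mean square error by a constant factor.

The present paper optimizes the weights for the task shown in those pictures. We ask how much uniform noise a level set can remove while keeping the whole object. We answer this in all dimensions, and we show that no other way of combining the nearest neighbor distances does better than the best weighted estimate. The weights matter most when the object has half the ambient dimension, as for a curve in the plane. There, a suitable choice improves by an unbounded factor on every estimate covered by the theorems of [5].

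The closest positive result that we know is due to Arias-Castro [1], who shows that methods based on pairwise distances handle outliers when a smooth $s$-dimensional cluster carries about $n^{s/d}\log n$ points. For the task considered here, we find the exact order and, for $d\ge 2s$, the exact constant. Arias-Castro, Donoho, and Huo [3] study the same noise model in the plane. They detect the presence of a $\mathcal C^2$ curve from order $n^{1/3}$ points by counting in thin strips. Theirs is a testing problem, and their statistic uses directions as well as distances. Our lower bound of order $\sqrt n$ holds even for a circle.

Several ideas are borrowed. Arias-Castro, Candès, Helgason, and Zeitouni [2] gain the square root of a logarithm by harmonic weighting, when testing for a lattice path with a known origin. Extreme counts in balls holding order $\log n$ points are treated by Penrose [14], and the exponential tilting that we use is standard in large deviations (Dembo and Zeitouni [10]). For $d=2s$, our optimal statistic resembles a logarithmically correlated field, and its errors resemble the thick points of Kahane [12] and Hu, Miller, and Peres [11]. The truncated second moment in Lemma 4.2 adapts the method of Berestycki [4] to Poisson likelihood ratios.

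## 2 Connection with nearest neighbor density estimation

Let $M\subset(0,1)^d$ be a compact $\mathcal C^1$ submanifold without boundary, of dimension $1\le s<d$. Let $\sigma$ be its surface measure, and let $g$ be a continuous probability density on $M$ with $g_0=\min g>0$. We observe independent points $X_1,\dots,X_n$ with law
$$\mu_n=(1-\varepsilon_n)\lambda+\varepsilon_n\,g\sigma,\qquad 0<\varepsilon_n\to0,$$
where $\lambda$ is the Lebesgue measure on $[0,1]^d$. These assumptions are in force throughout. With $V_d$ the volume of the unit ball of $\mathbb R^d$, set
$$\alpha=\frac sd,\qquad n'=n(1-\varepsilon_n),\qquad \beta_n=\frac{n\varepsilon_n\,g_0V_s}{(n'V_d)^{\alpha}}.$$
Thus $\beta_n$ is the expected number of points on $M$, in units of order $n^{s/d}$.

Let $D_j(x)$ be the distance from $x$ to its $j$-th nearest observation. Given $p>0$ and a probability vector $(p_{nj})_{j\le k_n}$, the weighted estimate is
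$$\tilde f_n(x)=\frac1{nV_d}\left(\frac{\sum_{j=1}^{k_n}p_{nj}\,j^{p/d}}{\sum_{j=1}^{k_n}p_{nj}\,D_j(x)^p}\right)^{d/p}.$$
In [5], the weights come from a probability measure $\nu$ on $(0,1]$ through
$$p_{nj}=\nu\big(\,((j-1)/k_n,\ j/k_n]\,\big).\tag{2.1}$$
The Dirac mass at $1$ gives the classical estimate of Loftsgaarden and Quesenberry [13]. The uniform law with $p=2$ gives a decreasing function of the empirical distance to a measure.

Our lower bounds concern a much larger class. A *score* is a sequence
$$F_n(x)=\Psi_n\big(D_1(x),\dots,D_{k_n}(x)\big),\qquad x\in\mathbb R^d,$$
where $\Psi_n:\mathbb R^{k_n}\to[-\infty,\infty]$ is Borel. Both $k_n$ and $\Psi_n$ are deterministic, but they may depend on $M$, $g$ and $\varepsilon_n$. **We always assume that $k_n/n\to0$.** Write $M^r$ for the set of points at distance at most $r$ from $M$.

**Definition 2.1** *A score* isolates *$M$ with precision $r_n\to0$ if, for some deterministic levels $t_n$,*
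$$\mathbb P\big(M\subset\{F_n\ge t_n\}\subset M^{r_n}\big)\to1.$$
*It* fails *if, for some fixed $r>0$ and with probability tending to one, there are $x\in M$ and $y\notin M^r$ such that $F_n(x)\le F_n(y)$.*

When a score fails, no upper level set lies between $M$ and $M^r$, even if the level is chosen after seeing the data. Isolation, on the other hand, yields topological information. If $M\subset L\subset M^r$ and $2r$ is less than the reach of $M$, then the inclusions $M\subset L\subset M^r\subset L^r\subset M^{2r}$ identify the homology of $M$ with the image of $H_*(L)\to H_*(L^r)$, as in Cohen-Steiner, Edelsbrunner, and Harer [9].

The results are stated in Section 3 and proved in Section 4.

## 3 Some threshold results

We begin with $d=2s$. For $p>0$, consider the weights
$$p_{nj}\ \propto\ \mathbf 1_{[j>j_0]}\int_{j-1}^{j}t^{-1/2-p/d}\,\mathrm dt,\qquad j_0=\begin{cases}0&\text{if }p<s,\\ \lceil\log n\rceil&\text{if }p\ge s.\end{cases}\tag{3.1}$$

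**Theorem 3.1** *Assume that $d=2s$ and $\beta_n\to\beta\in[0,\infty)$. Let $0<\kappa\le1$.*

*(i) If $\beta\sqrt\kappa<2+2\sqrt2$, then every score with $k_n\le n^\kappa$ fails.*

*(ii) If $\beta\sqrt\kappa>2+2\sqrt2$ and $\log k_n/\log n\to\kappa$, then, for every $p>0$, the estimate with weights (3.1) isolates $M$ with precision $\mathcal O((k_n/n)^{1/d})$.*

Taking $\kappa=1$, we see that all scores fail if $\beta<2+2\sqrt2$, while one estimate, with $k_n=\lceil n/\log n\rceil$, succeeds for all larger $\beta$. For a plane curve, this is $(1+\sqrt2)\sqrt{\pi n}$ points per unit length at the most sparsely sampled place. Smaller values of $\kappa$ give the exact price of using fewer neighbors.

For $p=d$, the weights (3.1) decay like $j^{-3/2}$. For $p<s$, they have the form (2.1), with $\nu$ the law of $U^{2s/(s-p)}$ and $U$ uniform on $[0,1]$. Powers of a uniform variable are also the family over which the mean square error is optimized in [5]. In the plane, one may take $p=1/2$ and the law of $U^4$. The usual choices behave differently.

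**Theorem 3.2** *Assume that $d=2s$. Fix $p>0$ and $\nu$ such that*
$$\int t^{\,p/d-1/2}\,\nu(\mathrm dt)<\infty.\tag{3.2}$$
*There is $c=c(d,p,\nu,g)>0$ such that the estimate with weights (2.1) fails whenever $\beta_n^2\le c\log(n/k_n)$ for all large $n$.*

Condition (3.2) holds for the classical estimate and for the distance to a measure. It also holds for every $\nu$ when $p=d$, which is the case analyzed in [5]. All these estimates therefore fail for bounded $\beta_n$, whatever $k_n=\mathrm o(n)$ is used. With $k_n=\lfloor n^\kappa\rfloor$ and $0<\kappa<1$, they need at least order $\sqrt{n\log n}$ points on $M$, whereas order $\sqrt n$ suffices for (3.1).

Next, let $d>2s$. Put $h(v)=1+v^{\alpha-1}$ and $a=d/(d-s)\in(1,2)$. For $0<\theta<1$, define
$$\psi(\theta)=\int_0^\infty\big(\theta h+1-\theta-h^\theta\big)\,\mathrm dv=\frac{\theta\,\Gamma(2-a)\,\Gamma(a-\theta)}{(a-1)\,\Gamma(1-\theta)}.$$
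The second equality follows by substituting $v=w^{-a}$ and integrating by parts twice. Set
$$T_\alpha=\min_{0<\theta<1}\frac{1-\theta+\alpha\theta}{\psi(\theta)},\qquad c_\alpha=\frac{T_\alpha^{1-\alpha}}{\alpha}.$$
The minimum is attained, since $\psi$ is positive and continuous and tends to $0$ at both endpoints.

**Theorem 3.3** *Assume that $d>2s$.*

*(i) If $\limsup\beta_n/(\log n)^{1-\alpha}<c_\alpha$, then every score fails.*

*(ii) If $\liminf\beta_n/(\log n)^{1-\alpha}>c_\alpha$, then, for every $0<p\le s$, there are a finitely supported $\nu$ and a sequence $k_n$ of order $\log n$ for which the estimate with weights (2.1) isolates $M$ with precision $\mathcal O((\log n/n)^{1/d})$.*

For a curve in $\mathbb R^3$, the formula gives $c_{1/3}\approx2.02$. In the remaining dimensions, weighting does not change the threshold.

**Theorem 3.4** *If $d<2s$ and $\sqrt n\,\varepsilon_n$ is bounded, then every score fails. For any $s<d$, if $\sqrt n\,\varepsilon_n\to\infty$, then the classical estimate isolates $M$ for a suitable $k_n=\mathrm o(n)$.*

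The three regimes have an informal explanation. Among the neighbors of a point of $M$ with ranks between $j$ and $2j$, the manifold contributes about $\beta_nj^\alpha$ points, while the noise fluctuates by $\sqrt j$. Small ranks carry the information if $\alpha<1/2$, and large ranks do if $\alpha>1/2$. If $\alpha=1/2$, all dyadic blocks of ranks are equally useful, and the weights (3.1) pool them.

The positive results use the exact uniformity of the noise. The negative results concern level sets that contain all of $M$, and make no claim about weaker goals such as closeness in Hausdorff distance. We do not treat the cases of equality in Theorems 3.1 and 3.3.

## 4 Proofs

In this section, $n$ is large, $k=k_n$, $\rho=p/d$, and $\mathcal B(x,r)$ is a closed ball. The letter $C$ denotes constants that depend neither on $n$ nor on $x$. Put
$$K_n=16V_d(2\sqrt d)^d(k+\log n),\qquad R_n=\Big(\frac{K_n}{n'V_d}\Big)^{1/d},\qquad O_n=[0,1]^d\setminus M^{R_n},$$
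so that $R_n\to0$. Let $u_x(y)=n'V_d\|y-x\|^d$. The *profile* at $x$ is the collection of those $u_x(X_i)$ that do not exceed $K_n$. It determines the variables
$$W_j(x)=\min\{n'V_dD_j(x)^d,\ K_n\}.$$
In the *Poisson model*, the sample is replaced by a Poisson process with intensity $n\mu_n$. Events asserting the existence of a point $x$ are projections of Borel sets, so they are measurable after completion.

We use two Vapnik–Chervonenkis bounds (see Boucheron, Bousquet, and Lugosi [6, Sections 3 and 5]). Let $N(B)$ be the number of observations in a ball $B$. For a constant $C$ depending only on $d$,
$$\mathbb E\sup_B|N(B)-n\mu_n(B)|\le C\sqrt n,\tag{4.1}$$
and, with probability tending to one, all balls satisfy
$$|N(B)-n\mu_n(B)|\le C\big(\sqrt{n\mu_n(B)\log n}+\log n\big).\tag{4.2}$$

### 4.1 Two lemmas on profiles

**Lemma 4.1** *(i) With probability tending to one, $D_k(x)\le R_n$ for all $x\in[0,1]^d$.*

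*(ii) For $x\in O_n\cup M$, the mean measure of the profile has a density $h_x$ on $(0,K_n]$. If $x\in O_n$, then $h_x\le1$, with equality when $\mathcal B(x,R_n)\subset[0,1]^d$. Uniformly in $x\in M$ and $u\le K_n$,*
$$h_x(u)=1+\big(g(x)/g_0+\mathrm o(1)\big)z_n(u),\qquad z_n(u)=\alpha\beta_nu^{\alpha-1}.$$

*(iii) If an event depends only on the points in a set $B$ with $\mu_n(B)\le1/2$, then its probability is at most a universal constant times its probability in the Poisson model.*

**Proof of Lemma 4.1** (i) Divide $[0,1]^d$ into $\mathcal O(n)$ equal cubes with diameter at most $R_n$ and side at least $R_n/(2\sqrt d)$. Each has expected count at least $16(k+\log n)$. By Chernoff's bound, each holds fewer than $k$ points with probability at most $n^{-2}$.

(ii) The noise contributes to $h_x(u)$ the fraction of the sphere $\{u_x=u\}$ that lies in the cube. Within distance $R_n$ of $x\in M$, the manifold is a graph over its tangent space with slope $\mathrm o(1)$, uniformly in $x$ by compactness. Along a tangent ray with parameter $t$, the distance $r(t)$ from $x$ to the corresponding point of $M$ satisfies $r(t)/t=1+\mathrm o(1)$ and $r'(t)=1+\mathrm o(1)$. The area element is also $1+\mathrm o(1)$. In polar coordinates, the image of $g\sigma$ under $y\mapsto\|y-x\|$ thus has density $(g(x)+\mathrm o(1))sV_sr^{s-1}$. Now substitute $u=n'V_dr^d$.

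(iii) The sample is the Poisson process conditioned to have $n$ points. On configurations with $m$ points in $B$, the likelihood ratio of the two restrictions to $B$ is therefore
$$\frac{\mathbb P\big(\mathrm{Poisson}(n-n\mu_n(B))=n-m\big)}{\mathbb P\big(\mathrm{Poisson}(n)=n\big)}.$$
This is bounded, by Stirling's formula. ∎

By (i), we may compute any score on the cube from the truncated variables $W_j$, and we do so from now on. A weighted estimate is then a decreasing function of $\sum_jp_{nj}W_j^\rho$. To show that it isolates $M$ with precision $R_n$, it suffices to find deterministic $t_n$ such that, with probability tending to one,
$$\sup_{x\in M}\sum_jp_{nj}W_j(x)^\rho\le t_n<\inf_{x\in O_n}\sum_jp_{nj}W_j(x)^\rho.\tag{4.3}$$
Indeed, projecting a point from outside the cube onto the cube decreases all its distances to the sample, and the projection lies in $O_n$.

Let $S_j$ be the sum of the first $j$ terms of an i.i.d. standard exponential sequence, and let $\Lambda_x(u)=\int_0^uh_x$. In the Poisson model, jointly in $j$,
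$$W_j(x)\stackrel{\mathcal D}{=}\inf\{u\le K_n:\Lambda_x(u)\ge S_j\},\qquad\inf\emptyset=K_n.\tag{4.4}$$
Chernoff's bound also gives $\mathbb P(S_k>K_n)\le n^{-2}$.

The lower bounds for $\alpha\le1/2$ rest on one idea. We choose a law for the profile that lies between its laws on and off $M$. We then show that this law can be imposed at a random location of either kind without noticeably changing the law of the data.

Fix $0<\theta<1$ and $0<\eta\le1-\theta$. Let $Q_n$ be the law of a Poisson process on $(0,K_n]$ with intensity
$$q_n=(1+z_n)^\theta.$$
A *patch* is a set of one of the following two kinds:

- a closed ball in $(0,1)^d\setminus M$ of volume less than $1/4$, in which case we set $\delta=1$;
- a set $M\cap\mathcal B(x_0,r_0)$, with $x_0\in M$ and $r_0>0$, on which $g\le(1+\eta/2)g_0$, in which case we set $\delta=\alpha$.

For $x$ in a patch, $h_x=1+cz_n$, where $c=0$ in the first case, and $c=c(n,x,u)\in[1-\eta,1+\eta]$ in the second. For $q,h>0$ and $0\le v\le K_n$, define
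$$H_\eta(q,h)=q\,\frac{(q/h)^\eta-1}{\eta}-q+h,\qquad I_x(v)=\int_v^{K_n}H_\eta(q_n,h_x)\,\mathrm du.$$
As $\eta\downarrow0$, the function $H_\eta$ decreases locally uniformly to
$$H(q,h)=q\log(q/h)-q+h\ge0.$$
For $q=(1+z)^\theta$ and $h=1+cz$, with $z>0$ and $0\le c\le2$, we have
$$H_\eta(q,h)\le C\min(z,z^2),\qquad H_\eta(q,h)\le\frac{1+\eta}2(\theta-c)^2z^2+Cz^3,\tag{4.5}$$
where $C$ depends only on $\theta$. The first bound follows from $H_\eta\le H_1=(q-h)^2/h$ when $z\le1$, and from $H_\eta\le H_{1-\theta}\le q^{2-\theta}/(1-\theta)+h$ when $z\ge1$. The second is Taylor's formula when $z\le1$, and follows from the first otherwise.

**Lemma 4.2** *Let $\alpha\le1/2$, and fix $\theta$ and $\eta$ as above. Suppose that, for one patch of each kind, there are constants $0\le b<\delta$ and $C$, and a sequence $1\le v_n=\mathrm o(n)$, such that*
$$\beta_n^2v_n^{2\alpha-1}\le C\qquad\text{and}\qquad I_x(v)\le b\log\frac n{v\vee v_n}+C\tag{4.6}$$
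*for all $x$ in the patch and all $0\le v\le K_n$. Then every score based on $k_n$ neighbors fails.*

**Proof of Lemma 4.2** We work first in the Poisson model. Let $P$ be either patch, and let $A_n$ be measurable sets of profiles with $Q_n(A_n)\ge1/2$. We claim that
$$\mathbb P(\text{some }x\in P\text{ has its profile in }A_n)\to1.\tag{4.7}$$

For $x\in P$, put $\phi_x(y)=(q_n/h_x)(u_x(y))-1$ on $\mathcal B(x,R_n)$, and $\phi_x=0$ elsewhere. Let $\mathbb P_x$ be the law of the Poisson process with intensity $(1+\phi_x)n\mu_n$. Under $\mathbb P_x$, the profile at $x$ has law exactly $Q_n$. The likelihood ratio is
$$L_x=\frac{\mathrm d\mathbb P_x}{\mathrm d\mathbb P}=e^{-n\int\phi_x\mathrm d\mu_n}\prod_i\big(1+\phi_x(X_i)\big).$$
It factors as $L_x^{\le v}L_x^{>v}$, according to the regions $\{u_x\le v\}$ and $\{u_x>v\}$. Choose $b'\in(b,\delta)$ and consider the event
$$E_x=\Big[L_x^{>v}\le\big(n/(v\vee v_n)\big)^{b'}\text{ for all }0\le v\le K_n\Big].$$

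The exponential formula for Poisson processes gives $\mathbb E_x(L_x^{>v})^\eta=e^{\eta I_x(v)}$. Hence, as $v$ decreases from $K_n$ to $0$, the process $(L_x^{>v})^\eta e^{-\eta I_x(v)}$ is a nonnegative $\mathbb P_x$-martingale with mean one. Doob's inequality and (4.6) yield
$$\sup_{x\in P}\mathbb P_x(E_x^c)\le C\Big(\frac{K_n\vee v_n}{n}\Big)^{\eta(b'-b)}\to0.\tag{4.8}$$

Define $r_n$ by $n'V_d(r_n/2)^d=v_n$, and let $\mathcal N$ be a maximal $r_n$-separated subset of $P$. Its cardinality is of order $(n/v_n)^\delta$. For $D\ge r_n$, a ball of radius $D$ contains a fraction $\mathcal O(D^{d\delta})$ of $\mathcal N$. Set
$$Z=\frac1{|\mathcal N|}\sum_{x\in\mathcal N}L_x\mathbf 1_{E_x}.$$
By (4.8), $\mathbb EZ\to1$. We bound $\mathbb EZ^2$ by sorting the pairs $(x,x')$ according to $D=\|x-x'\|$.

If $D>2R_n$, then $L_x$ and $L_{x'}$ are independent, so these pairs contribute at most $1$ in total. Since $\mathbb E[L_x^2\mathbf 1_{E_x}]\le(n/v_n)^{b'}$, the diagonal contributes $\mathcal O((n/v_n)^{b'-\delta})=\mathrm o(1)$.

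Now let $r_n\le D\le2R_n$, and put $v=n'V_d(D/2)^d\in[v_n,K_n]$. On $E_x$, we have $L_x\le CD^{-db'}L_x^{\le v}$. Note that $|q_n-h_x|\le2z_n$ and $h_x\ge1$, and likewise for $x'$. Every point of $\mathcal B(x,D/2)$ is at distance at least $D/2$ from $x'$, so $|\phi_{x'}|\le2z_n(v)$ on that ball. The exponential formula gives
$$\log\mathbb E\big[L_x^{\le v}L_{x'}\big]=n\int_{\mathcal B(x,D/2)}\phi_x\phi_{x'}\,\mathrm d\mu_n\le2z_n(v)\int_0^v2z_n=4\alpha\beta_n^2v^{2\alpha-1}\le C.$$
Thus $\mathbb E[L_x\mathbf 1_{E_x}L_{x'}]\le CD^{-db'}$. Summing over dyadic ranges of $D$, these pairs contribute $\mathcal O(R_n^{d(\delta-b')})=\mathrm o(1)$.

It follows that $Z\to1$ in $L^2$. Let $\mathcal A$ be the event that some $x\in\mathcal N$ has its profile in $A_n$. Then
$$\mathbb P(\mathcal A)=\mathbb E[Z\mathbf 1_{\mathcal A}]+\mathrm o(1)\ge\min_{x\in\mathcal N}\mathbb P_x(\mathcal A\cap E_x)+\mathrm o(1)\ge\tfrac12+\mathrm o(1).$$
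For any fixed $m$, the patch $P$ contains $m$ disjoint patches of the same kind. The bound applies to each of them, and the $m$ events are independent for large $n$. The lower limit of the probability in (4.7) is therefore at least $1-2^{-m}$, which proves the claim.

The $R_n$-neighborhood of $P$ has $\mu_n$-measure at most $1/2$. By Lemma 4.1(iii), (4.7) also holds for the $n$-sample. Finally, view the score as a function of the profile, and let $t_n$ be one of its medians under $Q_n$. Apply (4.7) to $\{F_n\le t_n\}$ on the patch in $M$, and to $\{F_n\ge t_n\}$ on the other patch. ∎

### 4.2 Proof of Theorem 3.1

*Part (i).* Take $v_n=1$ and $\theta=2\sqrt2/(2+2\sqrt2)$. The first condition in (4.6) holds because $\beta_n$ is bounded. Here $z_n(u)=\beta_n/(2\sqrt u)$, so both $\int_0^1z_n$ and $\int_1^\infty z_n^3$ are bounded. By (4.5),
$$I_x(v)\le\frac{(1+\eta)\gamma^2\beta_n^2}{8}\log\frac{K_n}{v\vee1}+C,$$
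where $\gamma=\theta$ for a patch off $M$, and $\gamma=1-\theta+\eta$ for a patch in $M$. Since $K_n\le Cn^\kappa$ and $\kappa\le1$,
$$\log\frac{K_n}{v\vee1}\le\kappa\log\frac n{v\vee1}+C.$$
The assumption $\beta\sqrt\kappa<2+2\sqrt2$ gives
$$\frac{\theta^2\beta^2\kappa}8<1\qquad\text{and}\qquad\frac{(1-\theta)^2\beta^2\kappa}8<\frac12.$$
Hence (4.6) holds for both kinds of patch when $\eta$ is small, and Lemma 4.2 applies.

*Part (ii).* We work directly with the $n$-sample. For real $m$, put
$$G(m)=\int_{j_0}^kt^{-1/2-\rho}\,\mathbf 1_{[t>m]}\,\mathrm dt.$$
Let $N_x(u)$ be the number of observations with $u_x(X_i)\le u$. For $u<K_n$, we have $W_j(x)>u$ exactly when $j>N_x(u)$. Therefore $\sum_jp_{nj}W_j(x)^\rho$ is a deterministic decreasing affine function of
$$Z(x)=\int_0^{K_n}u^{\rho-1}\big[G(u)-G(N_x(u))\big]\,\mathrm du.$$

We first linearize this integral. Let $\ell=\log^2n$. Uniformly over measurable functions satisfying $|m(u)-u|\le C(\sqrt{u\log n}+\log n)$,
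$$\int_0^{K_n}u^{\rho-1}\big[G(u)-G(m(u))\big]\mathrm du=\int_\ell^k\frac{m(u)-u}{u^{3/2}}\,\mathrm du+\mathrm o(\log n).\tag{4.9}$$
To see this, choose $C'$ such that $|m(u)-u|\le u/2$ for $u\ge C'\log n$, and consider three ranges.

- For $u\le C'\log n$, the choice of $j_0$ gives $|G(u)-G(m(u))|\le C(\log n)^{1/2-\rho}$. This range contributes $\mathcal O(\sqrt{\log n})$.
- On $[C'\log n,\ell]\cup[k/2,K_n]$, both integrands are $\mathcal O(\sqrt{\log n}/u)$. As $K_n=\mathcal O(k)$, this range contributes $\mathcal O(\sqrt{\log n}\,\log\log n)$.
- On $[\ell,k/2]$, Taylor's formula shows that the integrands differ by $\mathcal O(u^{-3/2}\log n)$, whose integral is bounded.

Let $\Delta_x(u)=N_x(u)-\mathbb EN_x(u)$ and $Y(x)=\int_\ell^ku^{-3/2}\Delta_x(u)\,\mathrm du$. Fix $0<\beta'<\beta$ with $\beta'\sqrt\kappa>2+2\sqrt2$. By Lemma 4.1(ii), for $u\le K_n$,
$$N_x(u)\le u+\Delta_x(u)\ \text{ on }O_n,\qquad N_x(u)\ge u+\beta'\sqrt u+\Delta_x(u)\ \text{ on }M.$$
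On both sets, $\mathbb EN_x(u)\le C(u+1)$. So, on the event (4.2), both right-hand sides can be used in (4.9). Since $G$ is nonincreasing, we obtain, uniformly,
$$Z\le Y+\mathrm o(\log n)\ \text{ on }O_n,\qquad Z\ge Y+(\beta'\kappa+\mathrm o(1))\log n\ \text{ on }M.\tag{4.10}$$

It remains to bound $Y$. It is the centered version of $\sum_i\chi(u_x(X_i))$, where
$$\chi(u)=2\big((u\vee\ell)^{-1/2}-k^{-1/2}\big)_+.$$
The summands are at most $2/\log n$. For $x\in O_n\cup M$, the variance is at most $\int\chi^2h_x\le(4\kappa+\mathrm o(1))\log n$. By Bernstein's inequality, for fixed $t>0$,
$$\mathbb P\big(|Y(x)|\ge t\log n\big)\le n^{-t^2/(8\kappa)+\mathrm o(1)}.\tag{4.11}$$

Suppose also that $\|x-x'\|\le(n'V_d)^{-1/d}$. Differentiating $r\mapsto\chi(r^d)$ gives
$$|\chi(u_x(y))-\chi(u_{x'}(y))|\le C\big(u_x(y)\vee\ell\big)^{-1/2-1/d}\,\mathbf 1_{[u_x(y)\le K_n]}.$$
Thus $Y(x)-Y(x')$ has variance $\mathcal O(\ell^{-2/d})$ and summands $\mathcal O(1/\log n)$. Bernstein's inequality shows that it exceeds $\sqrt{\log n}$ in absolute value with probability smaller than every power of $1/n$.

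The sets $O_n$ and $M$ have nets of mesh $(n'V_d)^{-1/d}$ with $\mathcal O(n)$ and $\mathcal O(\sqrt n)$ points, respectively. Apply (4.11) on these nets, and use the increment bound to pass to nets of mesh $n^{-2}$. Since $Y$ is $\mathcal O(n^{3/2})$-Lipschitz, we conclude that
$$\sup_{O_n}|Y|\le\big(2\sqrt{2\kappa}+\mathrm o_{\mathbb P}(1)\big)\log n,\qquad\sup_M|Y|\le\big(2\sqrt\kappa+\mathrm o_{\mathbb P}(1)\big)\log n.$$
Choose $t$ with $2\sqrt{2\kappa}<t<\beta'\kappa-2\sqrt\kappa$. By (4.10), with probability tending to one, $\sup_{O_n}Z<t\log n<\inf_MZ$. This is (4.3), and $R_n=\mathcal O((k/n)^{1/d})$. ∎

### 4.3 Proof of Theorem 3.2

We work in the Poisson model. Put $T(w)=\sum_jp_{nj}w_j^\rho$ and $S=(S_1,\dots,S_k)$, and let $m_n$ be a median of $T(S)$.

For $x\in M$, we have $\Lambda_x(u)\le u+\bar\beta\sqrt u$, where $\bar\beta=2\beta_n\max g/g_0$. In the representation (4.4), this gives $W_j\ge S_j(1+\bar\beta S_j^{-1/2})^{-2}$ on the event $[S_k\le K_n]$. By Jensen's inequality,
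$$T(W)\ge T(S)\,(1+\bar\beta Y)^{-2\rho},\qquad Y=\frac{\sum_jp_{nj}S_j^{\rho-1/2}}{\sum_jp_{nj}S_j^\rho}.$$
By the strong law of large numbers, there is $C$ such that, with probability at least $3/4$, all ratios $S_j/j$ lie in $[1/C,C]$. Moreover,
$$\sum_jp_{nj}(j/k)^\rho\ge\int t^\rho\,\mathrm d\nu>0,\qquad\sum_jp_{nj}(j/k)^{\rho-1/2}\le1\vee\int t^{\rho-1/2}\,\mathrm d\nu<\infty.$$
On that event, therefore, $\bar\beta Y\le C_1\beta_n/\sqrt k$ for some $C_1=C_1(d,p,\nu,g)$. Set $\omega=(1+C_1\beta_n/\sqrt k)^{-2}$. Then
$$\mathbb P\big(T(W(x))\ge\omega^\rho m_n\big)\ge\tfrac14-n^{-2},\qquad x\in M.\tag{4.12}$$

The set $A=\{w:T(w)\le\omega^\rho m_n\}$ contains $\omega S$ with probability at least $1/2$. The Kullback–Leibler divergence of the law of $\omega S$ from that of $S$ is
$$k(\omega-1-\log\omega)\le\frac k2\log^2\omega\le2C_1^2\beta_n^2.$$
The entropy inequality $Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2$ gives $\mathbb P(S\in A)\ge\frac14e^{-4C_1^2\beta_n^2}$. Take $c=1/(8C_1^2)$. For $y$ in a fixed patch off $M$, we have $W_j(y)\le S_j$ in (4.4), and so
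$$\mathbb P\big(T(W(y))\le\omega^\rho m_n\big)\ge\tfrac14\sqrt{k/n}.\tag{4.13}$$

That patch contains order $n/(k+\log n)$ centers of disjoint balls of radius $R_n$. The product of this number and $\sqrt{k/n}$ tends to infinity. The number of disjoint such balls centered on $M$ also tends to infinity. By independence, with probability tending to one, the event in (4.12) occurs for some $x$ and the event in (4.13) occurs for some $y$. Lemma 4.1(iii) transfers this to the $n$-sample, and then $\tilde f_n(x)\le\tilde f_n(y)$. ∎

### 4.4 Proof of Theorem 3.3

Put $\tau_n=(\alpha\beta_n)^{1/(1-\alpha)}$, so that $1+z_n(u)=h(u/\tau_n)$. The assumptions of (i) and (ii) say that $\limsup\tau_n/\log n<T_\alpha$ and $\liminf\tau_n/\log n>T_\alpha$, respectively. Let $\theta$ attain the minimum that defines $T_\alpha$. Then
$$T_\alpha\psi(\theta)=1-\theta+\alpha\theta,\qquad T_\alpha\psi'(\theta)=\alpha-1.$$
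As $0<\alpha<1/2$, the function $\min(h-1,(h-1)^2)$ is integrable on $(0,\infty)$. We may thus differentiate $\psi$ under the integral sign, which gives
$$\int_0^\infty H(h^\theta,1)=\psi-\theta\psi'=\frac1{T_\alpha},\qquad\int_0^\infty H(h^\theta,h)=\psi+(1-\theta)\psi'=\frac\alpha{T_\alpha}.\tag{4.14}$$

*Part (i).* For $x$ in a patch,
$$I_x(0)\le\tau_n\int_0^\infty\sup_cH_\eta\big(h^\theta,1+c(h-1)\big)\,\mathrm dv,$$
where $c=0$ or $|c-1|\le\eta$, according to the kind of patch. By (4.5), (4.14) and dominated convergence, the integral tends to $\delta/T_\alpha$ as $\eta\to0$. For small $\eta$, we therefore have $I_x(0)\le b_0\log n$ with $0<b_0<\delta$.

Choose $\zeta\in(0,1)$ such that $b=b_0/(1-\zeta)<\delta$, and let $v_n=n^\zeta$. For $v\le v_n$, we get $I_x(v)\le b\log(n/v_n)$. Moreover $\beta_n^2v_n^{2\alpha-1}\to0$, and (4.5) gives $I_x(v)\le C\beta_n^2v_n^{2\alpha-1}$ for $v\ge v_n$. Hence (4.6) holds, and Lemma 4.2 applies.

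*Part (ii).* We describe the distance vectors that can occur on and off $M$, and then separate them by a hyperplane. Its normal vector will give the weights.

Fix $T_\alpha<T'<T<\liminf\tau_n/\log n$. Let $\Lambda(v)=\int_0^vh=v+v^\alpha/\alpha$. Functions of vectors, and inequalities between vectors, are understood coordinatewise. Given $\xi>0$ and an integer $m$, define
$$J(w)=\sum_{i=1}^mH(\xi,w_i-w_{i-1})\qquad\text{if }0=w_0<w_1<\dots<w_m,$$
and $J=\infty$ elsewhere on $\mathbb R^m$. Consider the nonempty compact subsets of $(0,\infty)^m$
$$\mathcal C_0=\{w:J(w)\le1/T'\},\qquad\mathcal C_1=\{w:J(\Lambda(w))\le\alpha/T'\}.$$

*Step 1: For suitable $\xi$ and $m$, there are no $w\in\mathcal C_0$ and $w'\in\mathcal C_1$ with $w\le w'$.*

For $B>0$, let $\chi=\min(\log h,B)\mathbf 1_{[0,B]}$, which is nonincreasing with $\chi(0)=B$. Put
$$\psi_B=\int_0^\infty\Big[\theta h\big(1-e^{-(1-\theta)\chi}\big)-(1-\theta)\big(e^{\theta\chi}-1\big)\Big]\mathrm dv.$$
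The integrand increases with $\chi\in[0,\log h]$, so $\psi_B\uparrow\psi(\theta)$ as $B\to\infty$. Choose $B$, and then $\xi$, such that
$$\psi_B-\xi B>(1-\theta+\alpha\theta)/T'.\tag{4.15}$$
By Jensen's inequality, $J(w)\ge H(m\xi,w_m)$. We may thus choose $m$ so large that $w_m\ge B$ on $\mathcal C_0$.

Suppose that $w\in\mathcal C_0$, $w'\in\mathcal C_1$ and $w\le w'$. We use the inequality $H(\xi,t)\ge\xi y-t(e^y-1)$, valid for all real $y$. Taking $y=\theta\chi(w_i)$ in the $i$-th term gives
$$J(w)\ge\theta\xi\sum_{i=1}^m\chi(w_i)-\int_0^\infty(e^{\theta\chi}-1).$$
Taking $y=-(1-\theta)\chi(w'_{i-1})$, and using $w_m'\ge B$, gives
$$J(\Lambda(w'))\ge-(1-\theta)\xi\Big(B+\sum_{i=1}^m\chi(w_i')\Big)+\int_0^\infty h\big(1-e^{-(1-\theta)\chi}\big).$$
Since $\chi(w_i)\ge\chi(w_i')$, we obtain $(1-\theta)J(w)+\theta J(\Lambda(w'))\ge\psi_B-\xi B$. The left-hand side is at most $(1-\theta+\alpha\theta)/T'$, which contradicts (4.15).

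*Step 2: The sets $\mathcal E_0=\{w^\rho:w\in\mathcal C_0\}+\mathbb R_+^m$ and $\mathcal E_1=\{w^\rho:w\in\mathcal C_1\}-\mathbb R_+^m$ are convex.*

Up to an additive constant, $J(w)=w_m-\xi\sum_i\log(w_i-w_{i-1})$. This is convex in $w$. It is also convex in $\log w$, because $\log(e^y-e^{y'})=y+\log(1-e^{y'-y})$ is concave on $\{y>y'\}$. Hence $\mathcal C_0$ is closed under weighted geometric means. The arithmetic–geometric mean inequality then shows that $\mathcal E_0$ is convex.

Next, $\Lambda(\mathcal C_1)$ is convex. As $p\le s$, we have $\rho\le\alpha$, so $y\mapsto\Lambda(y^{1/\rho})$ is convex and increasing. Its inverse $(\Lambda^{-1})^\rho$ is therefore concave, and $\mathcal E_1$ is convex.

*Step 3: Separation.*

The set $\mathcal E_0-\mathcal E_1$ is convex, and it is closed, being the sum of a compact set and $\mathbb R_+^m$. By Step 1, it does not contain $0$. Some linear form is thus bounded below on it by a positive constant, and the coefficients of such a form are nonnegative. We obtain a probability vector $(a_1,\dots,a_m)$ and numbers $t_1<t_0$ such that
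$$\max_{w\in\mathcal C_1}\sum_ia_iw_i^\rho<t_1<t_0<\min_{w\in\mathcal C_0}\sum_ia_iw_i^\rho.$$

Let $\nu$ give mass $a_i$ to $i/m$. Put $l=\lceil\xi T\log n\rceil$, $k=ml$ and $\tau=l/\xi\sim T\log n$. The estimate is a decreasing function of
$$Z(x)=\sum_{i=1}^ma_i\big(W_{il}(x)/\tau\big)^\rho.$$
By Cramér's theorem [10], for every closed set $A\subset\mathbb R^m$,
$$\limsup_{n\to\infty}\frac1\tau\log\mathbb P\big((S_{il}/\tau)_{i\le m}\in A\big)\le-\inf_AJ.$$
In (4.4), we have $W_j\ge\min(S_j,K_n)$ for $x\in O_n$. For $x\in M$, we have $h_x(u)\ge h(u/\tau)$, and hence $W_j/\tau\le\Lambda^{-1}(S_j/\tau)$. Using Lemma 4.1(iii), we get, uniformly in $x$,
$$\mathbb P(Z(x)\le t_0)\le n^{-T/T'+\mathrm o(1)}+Cn^{-2}\ \text{ on }O_n,\qquad\mathbb P(Z(x)\ge t_1)\le n^{-\alpha T/T'+\mathrm o(1)}\ \text{ on }M.$$

The sets $O_n$ and $M$ have nets of mesh $n^{-1/d}$ with $\mathcal O(n)$ and $\mathcal O(n^\alpha)$ points. With probability tending to one, $Z>t_0$ on the first net and $Z<t_1$ on the second. The variables $(W_j/\tau)^{1/d}$ are bounded, and they change by $\mathcal O(\tau^{-1/d})$ when $x$ moves by $n^{-1/d}$. So $Z$ changes by $\mathrm o(1)$, and (4.3) holds with $t_n=\tau^\rho(t_0+t_1)/2$. Finally, $R_n=\mathcal O((\log n/n)^{1/d})$. ∎

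### 4.5 Proof of Theorem 3.4

Suppose that $\alpha>1/2$ and that $\sqrt n\,\varepsilon_n$ is bounded. Then $\beta_n\le Cn^{1/2-\alpha}$. For $x\in M$,
$$\int_0^{K_n}(h_x-1)^2\le C\beta_n^2K_n^{2\alpha-1}\le C(K_n/n)^{2\alpha-1}\to0.$$
In the Poisson model, the likelihood ratio of the profile at $x$ with respect to a unit-rate process has second moment $\exp\int(h_x-1)^2\to1$. The total variation distance between the two laws thus tends to zero.

Let $t_n$ be a median of the score under the unit-rate law. Fix $m$ points of $M$ and $m$ points in a patch off $M$. Their profiles are independent for large $n$. Except with probability at most $2^{1-m}+\mathrm o(1)$, the score is at most $t_n$ at one of the former points and at least $t_n$ at one of the latter. Apply Lemma 4.1(iii) and let $m\to\infty$. This proves the first statement.

Now let $s<d$ be arbitrary, and suppose that $\sqrt n\,\varepsilon_n\to\infty$. Choose $r_n\to0$ so slowly that $a_n=n\varepsilon_ng_0V_sr_n^s/2$ satisfies $a_n/\sqrt n\to\infty$. Take
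$$k_n=\lceil n'V_dr_n^d+a_n\rceil=\mathrm o(n).$$
The expected count in $\mathcal B(x,r_n)$ is at most $n'V_dr_n^d$ for $x\notin M^{r_n}$, and at least $n'V_dr_n^d+(2-\mathrm o(1))a_n$ for $x\in M$. By (4.1), with probability tending to one,
$$M\subset\{x:D_{k_n}(x)\le r_n\}\subset M^{r_n}.$$
The middle set is an upper level set of the classical estimate. ∎
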